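# Spatio-Temporal Weighted Regression with Overlapping Fractional-Colored Noise Cells: Resonance and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the geographically and temporally weighted regression model of Fermín, Gómez, Torres, Araya and Roa, the error at a site is the integral of a fractional-colored noise over a small cylinder. We ask how the overlap of these cylinders affects the best possible accuracy for the slope surfaces. We determine the minimax rate, up to constants, for Hölder coefficients, well-conditioned Gaussian covariates and spatial dimension at least two. If a cylinder lasts an integer number $L\ge2$ of time steps, the slopes can be estimated polynomially faster than by kernel weighted least squares, and the squared error can fall below $1/n$. For every other duration, and whatever the radius, the classical rate is optimal. The unknown intercept limits the gain through a separate term. For arbitrary stationary noise on a periodic grid, we describe its effect by a water-filling formula.

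**Keywords:** Geographically and temporally weighted regression · Fractional-colored noise · Minimax rate

**MSC:** Primary 62M30, Secondary 62G08, 62C20.

## 1 Introduction

Geographically and temporally weighted regression [8] allows the coefficients of a linear model to change with place and time. Fermín, Gómez, Torres, Araya and Roa [7] study the consistency of its kernel weighted least squares (WLS) estimator in the model

$$Y_l=\beta_0(z_l)+\sum_{j=1}^p\beta_j(z_l)X_{l,j}+\epsilon_l,\qquad l=1,\dots,n.\tag{1}$$

The error $\epsilon_l$ is the integral of a noise, fractional in time and colored in space, over a cell centered at $z_l$. The cell is a time interval times a ball. Remark 2.2 of [7] takes the mesh equal to the radius of the cell, so that neighboring cells overlap, while the Riemann sums there treat the cells as a partition. Does the overlap affect only constants, or does it change how well the coefficients can be estimated?

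It can change the rate. If each cell lasts two time steps, an alternating sum of consecutive errors at one location telescopes. The same sum does not cancel the signal, because random covariates spread it over all frequencies. To use these sums, one has to separate the slopes from the intercept and recover them from few randomly modulated observations.

Let the grid have $n=N^D$ sites, with $D=d+1$. Let the coefficients have smoothness $s$, the cell noise have variance $\sigma^2$, and an optional measurement error have variance $\eta^2\le\sigma^2$. Our main result is that, when the cells last an integer number $L\ge2$ of steps, the minimax squared error for the slopes has order

$$N^{-2s}+\Big(\frac\sigma n\Big)^{\frac{2s}{s+D}}+\Big(\frac{\sigma^2/N+\sigma^{4/3}N^{-2s/3}+\sigma\eta}{n}\Big)^{\frac{2s}{2s+D}}.$$

For all other $L$ it has the order $N^{-2s}+(\sigma^2/n)^{2s/(2s+D)}$ of independent errors [16]. Kernel WLS cannot improve on the latter in either case.

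The closest work on rates concerns dependence that leaves the classical rate unchanged or slows it. For random-design regression, Yang [19] obtained the worse of the independent-error rate and a dependence term, under conditions on the covariance; see also [5, 13]. Benhaddou, Chokri and Pinschenat [2] treat varying coefficients when all eigenvalues of the error covariance have the same order. Prewhitening invertible errors improves constants [18]. A spectral zero at the origin is known to speed up the estimation of a mean or trend [1, 3], and parametric regression with non-invertible errors is studied in [4]. Pathak, Wainwright and Xiao [14] characterize minimax risks over ellipsoids through expected traces of random inverse matrices. For (1), the difficulty lies in evaluating a quantity of that kind.

Several tools are borrowed. Differencing away a smooth nuisance surface is standard; see [6]. The least favorable intercept is found by water-filling, as in Pinsker [15]. The estimator is a nested iteration in the sense of multigrid methods [10]. Krieg [12] used such level-by-level corrections, with fresh samples, to remove logarithms in $L^2$ approximation. Here every level must reuse the same covariates, and restricted isometry bounds for related random matrices [11] lose logarithms. We avoid this loss by bounding the estimator directly as a polynomial in the covariates.

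Section 2 describes the model and the estimator. Section 3 proves the minimax rates, and Section 4 compares them with kernel WLS. The auxiliary results are proved in the Appendix.

## 2 The model

### 2.1 Regression model

The sites $z_l=(t_l,u_l)$ are the centers of the $n=N^D$ cubes of side $1/N$ in $[0,1]^D$. Fix $s>0$. Let $\mathcal H^s$ consist of the functions on $[0,1]^D$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by one, those of top order being Hölder with exponent $s+1-\lceil s\rceil$ and constant one.

**Assumption M1.** The functions $\beta_0,\dots,\beta_p$ belong to $\mathcal H^s$, and the noise is independent of the covariates.

Write $\beta=(\beta_1,\dots,\beta_p)$, with $p\ge1$. The minimax risk is

$$R_n=\inf_{\hat\beta}\ \sup_{\beta_0,\beta}\ \mathbb E\int_{[0,1]^D}|\hat\beta-\beta|^2 .$$

Throughout, $N$ is large. The constants $c,C$, and those implied by $\asymp$, may depend on the fixed parameters but never on $N,\sigma,\eta$. Inequalities between symmetric matrices are in the positive semidefinite order.

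### 2.2 Fractional-colored noise

Let $W^H$ be the centered Gaussian noise on $\mathbb R\times\mathbb R^d$ with spectral measure $|\lambda|^{1-2H}|\xi|^{-\alpha}\,d\lambda\,d\xi$. For fixed real numbers $L,\rho>0$, define the cells

$$V_l=\Big(t_l-\frac L{2N},\,t_l+\frac L{2N}\Big]\times\Big\{u:|u-u_l|\le\frac\rho N\Big\}.$$

**Assumption N1.** We have $d\ge2$, $0<H<1$, $-1<\alpha<d$, and

$$\epsilon_l=\sigma\,\frac{W^H(V_l)}{\sqrt{\operatorname{Var}W^H(V_l)}}+\eta\,\epsilon_l',\qquad 0<\sigma\le1,\quad 0\le\eta\le\sigma,$$

where the $\epsilon'_l$ are independent standard normal variables, independent of $W^H$.

The range of $\alpha$ is the one in which a ball has finite variance. The noise of [7] has $\eta=0$, $L=2\rho$ and $\sigma^2\asymp N^{-(2H+d+\alpha)}$. A mesh equal to the cell radius gives $L=2$, and disjoint touching cells give $L=1$.

We call the design *resonant* if $L\in\{2,3,\dots\}$. Let $\Sigma_0$ be the covariance matrix of the first term of $\epsilon$, and let $\Sigma=\Sigma_0+\eta^2I$.

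**Lemma 2.1.** *Under N1, $\Sigma_0$ is positive definite, and the following hold.*

*(i) In a non-resonant design, $\operatorname{tr}\Sigma_0^{-1}\le Cn/\sigma^2$.*

*(ii) In a resonant design, for every $x>0$,*
$$\operatorname{tr}(\Sigma_0+xI)^{-1}\le \frac{Cn}{\sigma^2/N+\sigma\sqrt x}.$$

*(iii) In a resonant design with $\sigma\ge N^{-s}$, there is a matrix $\Psi$, whose columns are $N^{-s}$ times indicators of disjoint sets of sites, such that*
$$\Sigma_0+\Psi\Psi^T\ge c\,\sigma^{2/3}N^{-4s/3}I.$$

*Proof.* See Appendix A.1. ∎

### 2.3 Correlated covariates

**Assumption C1.** The vector $(X_{l,j})\in\mathbb R^{np}$ is centered Gaussian. Its covariance $\chi$ satisfies $\kappa^{-1}I\le\chi\le\kappa I$ for a fixed $\kappa>1$.

This includes independent covariates and stationary lattice fields whose spectral density is bounded above and below, such as invertible Gaussian STARMA models. It excludes a fixed continuous field sampled on finer and finer grids.

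### 2.4 The multilevel weighted estimator

The estimator uses a bandwidth $h$ and a symmetric $n\times n$ weight matrix $\mathcal W$, which need not be diagonal. We enlarge $\kappa$ when needed to meet the next condition.

**Assumption W1.** We have $1/N\le h\le1$, $\ \mathcal W\ge0$, $\ \kappa^{-1}\le\mathcal W_{ll}\le\kappa$ for all $l$, and $\|\mathcal W\|\le\kappa nh^D$.

Put $\gamma=1/(4s)$ and $\tau(t,u)=\min(t,1-t)$. For a dyadic cube $Q$, let $h_Q$ be its side and $\tau_Q=\sup_Q\tau$. Fix a large constant $m_0$, and let $J$ be the least $i\ge0$ with $2^{i+1}h\ge1$.

For $0\le i\le J$, the partition of level $i$ is obtained from the unit cube by splitting each cube into its $2^D$ children as long as

$$h_Q\tau_Q^\gamma>2^{i+1}m_0h .$$

Thus the cubes are larger near the first and last times. Let $E_i\subset\mathbb R^{np}$ consist of the grid values of $\mathbb R^p$-valued functions that are polynomials of degree less than $s$ on each cube. Then $E_0\supset\dots\supset E_J$. Let $P_i$ be the orthogonal projection onto $E_i$.

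Define $(\mathbf Xb)_l=\sum_jX_{l,j}b_{l,j}$, and let $M$ be the least integer with $(1-\kappa^{-4})^M\le2^{-s-1}$. Start from $b=0$. For $i=J,J-1,\dots,0$, repeat $M$ times the step

$$b\leftarrow b+\kappa^{-2}P_i\mathbf X^T\mathcal W(Y-\mathbf Xb).\tag{2}$$

The estimator $\hat\beta$ is the piecewise polynomial of level $0$ whose grid values are the final $b$. It does not require knowledge of $\chi$.

## 3 Minimax rates

We need three lemmas. The first two do not use N1. Write $\zeta_l=\beta_0(z_l)+\epsilon_l$ and $\tau_l=\tau(z_l)$.

**Lemma 3.1.** *Assume C1 and W1. If $\beta_1,\dots,\beta_p\in\mathcal H^s$ and $\zeta$ is independent of the covariates, then*

$$\mathbb E\int|\hat\beta-\beta|^2\le Ch^{2s}+\frac C{n^2h^D}\sum_l\Big(\tau_l^\gamma+h^{\frac\gamma{1+\gamma}}\Big)\,\mathbb E(\mathcal W\zeta)_l^2 .$$

**Lemma 3.2.** *Assume C1, and let the noise be $N(0,\Sigma)$, with $\Sigma$ positive definite, independent of the covariates. Suppose that $\Psi\theta$ is an admissible vector of intercept values whenever $\max_j|\theta_j|\le1$. If $0<r\le1$, $\Lambda\ge1$ and*

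$$r\operatorname{tr}(\Sigma+\Psi\Psi^T+rI)^{-1}\le\Lambda r^{-D/(2s)},\tag{3}$$

*then $R_n\ge cr$, where $c$ depends only on $D,s,\kappa,\Lambda$.*

**Lemma 3.3.** *Assume M1 and N1, with a resonant design. For each $1\le T\le N$ there is a matrix $\mathcal W\ge0$, depending only on $N,d,T,L,s$, such that $c\le\mathcal W_{ll}\le C$, $\ \|\mathcal W\|\le CT$, and*

$$\mathbb E(\mathcal W\zeta)_l^2\le C\Big(\frac{\sigma^2}T+\frac{\sigma^2}{N\tau_l}+\eta^2T+N^{-2s}T^2\Big).$$

*Proofs.* See Appendices A.2–A.4. ∎

**Theorem 3.1.** *Assume M1, N1 and C1.*

*(i) If $L\notin\{2,3,\dots\}$, then*
$$R_n\asymp N^{-2s}+(\sigma^2/n)^{\frac{2s}{2s+D}}.$$

*(ii) If $L\in\{2,3,\dots\}$, then*
$$R_n\asymp N^{-2s}+(\sigma/n)^{\frac{2s}{s+D}}+(v/n)^{\frac{2s}{2s+D}},\qquad v=\frac{\sigma^2}N+\sigma^{4/3}N^{-2s/3}+\sigma\eta .$$

*Both rates are attained by (2), with weights and bandwidth that use $H,\alpha,\rho$ only through $\sigma$.*

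*Proof.* For every $L$, condition (3) holds with $r=N^{-2s}$ and $\Psi=0$, because its left side is at most $n$. Hence $R_n\ge cN^{-2s}$.

*Part (i).* By Lemma 2.1(i), the left side of (3) is at most $Cnr/\sigma^2$. So (3) also holds with $r=(\sigma^2/n)^{2s/(2s+D)}$, which completes the lower bound.

For the upper bound, let $\nabla$ be the difference operator of order $\lceil s\rceil$ in time. Take

$$\mathcal W=\nabla^T\nabla,\qquad h=\max\{N^{-1},(\sigma^2/n)^{1/(2s+D)}\}.$$

Then W1 holds, and Taylor's formula gives $\mathbb E(\mathcal W\zeta)_l^2\le C(\sigma^2+N^{-2s})$. Lemma 3.1 bounds the risk by $Ch^{2s}$. This upper bound is valid for every $L$.

*Part (ii).* If $\sigma<N^{-s}$, both displayed rates have order $N^{-2s}$, and the preceding bounds suffice. Assume from now on that $\sigma\ge N^{-s}$.

Let $\Psi$ be the matrix of Lemma 2.1(iii), multiplied by a small constant. Any vector with entries at most $cN^{-s}$ in absolute value is interpolated by a sum of disjoint bumps belonging to $\mathcal H^s$. Thus $\Psi$ is admissible in Lemma 3.2. Moreover,

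$$\Sigma+\Psi\Psi^T+rI\ge c(\Sigma_0+xI),\qquad x=r+\eta^2+\sigma^{2/3}N^{-4s/3}.$$

By Lemma 2.1(ii), the left side of (3) is at most $Cnr/(v+\sigma\sqrt r)$. Therefore (3) holds both for $r=(\sigma/n)^{2s/(s+D)}$ and for $r=(v/n)^{2s/(2s+D)}$. This proves the lower bound.

For the upper bound, take

$$h=\max\Big\{\frac1N,\Big(\frac\sigma n\Big)^{\frac1{s+D}},\Big(\frac vn\Big)^{\frac1{2s+D}}\Big\},\qquad T=\min\Big\{N,\ (\sigma N^s)^{2/3},\ \frac\sigma\eta,\ nh^D\Big\},$$

with $\sigma/0=\infty$. Then $T\ge1$, and the matrix of Lemma 3.3 satisfies W1. The terms $\eta^2T$ and $N^{-2s}T^2$ are at most $\sigma^2/T$.

Since $h\le CN^{-D/(2s+D)}$,

$$\frac1n\sum_l\frac{\tau_l^\gamma+h^{\gamma/(1+\gamma)}}{\tau_l}\le C\big(1+h^{\gamma/(1+\gamma)}\log N\big)\le C .$$

Using $T\le N$ and $\sigma^2/T\le v+\sigma^2/(nh^D)$, Lemma 3.1 now bounds the risk by

$$C\Big(h^{2s}+\frac{\sigma^2}{Tnh^D}\Big)\le C\Big(h^{2s}+\frac v{nh^D}+\frac{\sigma^2}{(nh^D)^2}\Big)\le Ch^{2s}.\qquad∎$$

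**Remark 3.1.** The parameter $T$ is the length of the telescoping sums, and each of its four limits produces one term of the rate.

- The length of the record gives $\sigma^2/N$.
- The intercept gives $\sigma^{4/3}N^{-2s/3}$.
- The measurement error gives $\sigma\eta$, so the gain survives whenever $\eta=o(\sigma)$.
- There must be at least as many sums as unknowns, that is, $n/T\ge h^{-D}$. This gives the term in $\sigma/n$.

The effect of the intercept has a general description on a periodic grid, for any $D\ge1$. For $k\in(\mathbb Z/N)^D$, let $e_k(l)=n^{-1/2}(\cos+\sin)(2\pi k\cdot l/N)$. These vectors form an orthonormal eigenbasis of every translation-invariant covariance matrix.

**Theorem 3.2.** *Assume C1 and $\beta_1,\dots,\beta_p\in\mathcal H^s$. Let the noise be centered Gaussian, independent of the covariates, and stationary on $(\mathbb Z/N)^D$, with eigenvalues $f_k>0$. Let the intercept vector range over $\{y:\sum_ka_k\langle y,e_k\rangle^2\le1\}$, where $a_k=a_{-k}>0$. Define*

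$$\mathcal N(r)=\min\Big\{\sum_k\frac r{r+f_k+b_k}\ :\ b_k\ge0,\ \sum_ka_kb_k\le1\Big\},$$

*and let $r_n$ solve $\mathcal N(r)=r^{-D/(2s)}$. Then $R_n\asymp\min(1,r_n)$, with constants depending only on $D,p,s,\kappa$.*

*Proof.* The function $\mathcal N$ is continuous and increases from $0$ to $n$, so $r_n$ exists and is unique. Put $r=\min(1,r_n)$. The minimizer $b^*$ at $r$ is unique by strict convexity, and hence $b_k^*=b_{-k}^*$. Lemma 3.2, applied with the columns $\sqrt{b_k^*}\,e_k$, gives the lower bound.

If $r_n\ge1$, the zero estimator gives the upper bound. Otherwise set

$$h=r^{1/(2s)},\qquad w_k=(r+f_k+b_k^*)^{-1},\qquad G=\sum_kw_ke_ke_k^T,\qquad\mathcal W=\frac{nG}{\operatorname{tr}G}.$$

Since $w_k=w_{-k}$, the diagonal entries of $\mathcal W$ equal one. Also $r\operatorname{tr}G=h^{-D}\le n$, which gives $h\ge1/N$ and $\|\mathcal W\|\le nh^D$. Thus W1 holds.

First-order optimality gives $\sum w_k^2b_k\le\sum w_k^2b_k^*$ for every feasible $b$. Applying this to the squared coefficients of the intercept,

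$$\mathbb E|G\zeta|^2\le\sum_kw_k^2(f_k+b_k^*)\le\operatorname{tr}G .$$

Therefore $\mathbb E|\mathcal W\zeta|^2\le n^2h^Dr$, and Lemma 3.1 bounds the risk by $Cr$. ∎

**Remark 3.2.** With an unknown intercept, the eigenvalues of the noise do not determine the rate. Take $D=s=1$ and the Sobolev weights $a_k=(1+|k|)^2/n$, for $|k|\le n/2$. Let $f_k=n^{-2}$ on a symmetric band of about $\sqrt n$ frequencies, and $f_k=1$ elsewhere.

If the band consists of the highest frequencies, every feasible $b$ has $b_k\le Cn^{-3/2}$ on half of it. Then $\mathcal N(1/n)\asymp\sqrt n$, and $R_n\asymp n^{-1}$. If it consists of the lowest frequencies, $b_k=cn^{-1/2}$ on the band is feasible. Then $\mathcal N(r)\le Cnr$, and $R_n\ge cn^{-2/3}$.

## 4 Comparison study

Let $\tilde\beta(z)$ be the slope part of the estimator of [7]: the WLS fit of an intercept and $p$ slopes with weights $K((z_l-z)/h)$.

**Assumption K1.** We have $c\,\mathbf 1_{\{|z|\le1\}}\le K(z)\le C(1+|z|)^{-D-1}$ and $m_1/N\le h\le1$, for a sufficiently large constant $m_1$.

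**Proposition 4.1.** *Under M1, N1, C1 and K1, for every $L$,*

$$\sup_{\beta_0,\beta}\mathbb E\int|\tilde\beta-\beta|^2\ge c\Big(h^{2s}+\frac{\sigma^2}{nh^D}\Big)\ge c'\Big(N^{-2s}+(\sigma^2/n)^{\frac{2s}{2s+D}}\Big).$$

*Proof.* See Appendix A.5. ∎

Consider a resonant design with $\eta=0$ and $\sigma=N^{-\mu}$, where $0\le\mu<s$. Theorem 3.1 gives $R_n\asymp N^{-E}$, with

$$E=2s\min\Big\{\frac{\mu+D}{s+D},\ \frac{2\mu+D+1}{2s+D},\ \frac{4\mu/3+2s/3+D}{2s+D}\Big\}.$$

The exponent of kernel WLS is at most $E_{\rm WLS}=2s(2\mu+D)/(2s+D)$, which is strictly smaller than $E$.

The table evaluates these formulas for $d=2$; it does not report simulations. The first four rows use the scaling $\mu=H+(d+\alpha)/2$ of [7], its two temporal Hurst indices, and $\alpha=0$.

| Noise | $s$ | $E_{\rm WLS}$ | $E$ | Limit on the gain |
|---|---|---|---|---|
| $H=0.65$ | 3 | 4.20 | 4.65 | number of unknowns |
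| $H=0.90$ | 3 | 4.53 | 4.90 | number of unknowns |
| $H=0.65$ | 6 | 5.04 | 5.84 | length of the record |
| $H=0.90$ | 6 | 5.44 | 6.24 | length of the record |
| $\sigma=1$ | 1 | 1.20 | 1.47 | intercept |
| $\sigma=1$ | 6 | 2.40 | 3.20 | length of the record |

In the last row the noise has unit variance, yet the risk $N^{-3.2}$ is smaller than $1/n=N^{-3}$.

## A Appendix

### A.1 Proof of Lemma 2.1

Rescale the mesh to one and periodize the spectral measure. This gives $\Sigma_0=\sigma^2\Sigma_t\otimes\Sigma_u$. The factors are Toeplitz correlation matrices, whose spectral densities are fixed multiples of

$$f(\lambda)=\sum_{k\in\mathbb Z}\frac{\sin^2(L(\lambda+2\pi k)/2)}{|\lambda+2\pi k|^{1+2H}},\qquad g(\xi)=\sum_{k\in\mathbb Z^d}\frac{J_{d/2}^2(\rho|\xi+2\pi k|)}{|\xi+2\pi k|^{d+\alpha}}.$$

Here $J_{d/2}$ is the Bessel function. Since $f$ and $g$ are positive almost everywhere, $\Sigma_0$ is positive definite.

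We first show that $\inf g>0$. Fix $\xi\in[0,2\pi]^d$. The values of $|\xi+2\pi k|$ at $k=(m,0,\dots,0)$ and $k=(m,1,0,\dots,0)$ are distinct. As $m\to\infty$, they tend to infinity and their difference tends to zero. The gaps between consecutive zeros of $J_{d/2}$ tend to $\pi$ [17]. So, for large $m$, one of these two terms of $g$ is positive and continuous near $\xi$. Compactness gives $\inf g>0$, and thus $\Sigma_u\ge cI$.

*(i)* If $L\notin\mathbb Z$, the sines for two consecutive values of $k$ cannot both vanish, and the same argument gives $\inf f>0$. If $L=1$, then $f(\lambda)\ge c|\lambda|^{1-2H}$ on $[-\pi,\pi]$. In both cases $1/f$ is integrable.

Fourier inversion and Cauchy–Schwarz give $y_t^2\le C(y^T\Sigma_ty)\int1/f$ for every vector $y$. Hence every diagonal entry of $\Sigma_t^{-1}$ is bounded, which proves (i).

*(ii)* For integer $L$ and $|\lambda|\le\pi$,

$$c\sin^2(L\lambda/2)\le f(\lambda)\le C\sin^2(L\lambda/2)\,|\lambda|^{-1-2H}.\tag{4}$$

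Split the sites into $LN^d$ chains, according to location and to the time index modulo $L$. By (4),

$$y^T\Sigma_0y\ge c\sigma^2\sum_{\rm chains}\sum_j(y_{j+1}-y_j)^2,\tag{5}$$

where each chain is extended by a zero at both ends. On a chain of length $m\le N$, the inner form has eigenvalues $4\sin^2(\pi j/(2m+2))\ge j^2/N^2$, for $1\le j\le m$. Consequently

$$\operatorname{tr}(\Sigma_0+xI)^{-1}\le LN^d\sum_{j\ge1}\frac1{c\sigma^2j^2/N^2+x}\le Cn\min\Big\{\frac N{\sigma^2},\frac1{\sigma\sqrt x}\Big\}.$$

*(iii)* Let $T=\lceil(\sigma N^s)^{2/3}\rceil$. Cut each chain into runs of $T$ consecutive elements and a shorter last run. Take as columns of $\Psi$ the indicators of the full runs, multiplied by $N^{-s}$. On a full run, Cauchy–Schwarz gives

$$\sum y_j^2\le T^{-1}\Big(\sum y_j\Big)^2+T^2\sum(y_{j+1}-y_j)^2 .$$

On the last run, the terminal zero gives the same bound without the first term. Summing and using (5),

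$$|y|^2\le C\max\{N^{2s}/T,\ T^2/\sigma^2\}\ y^T(\Sigma_0+\Psi\Psi^T)y .$$

Both terms in the maximum have order $\sigma^{-2/3}N^{4s/3}$. ∎

### A.2 Proof of Lemma 3.1

**Step 1: the partitions.** A cube $Q$ of level $i$ is either the unit cube or has a parent that was split. Hence $h_Q\ge2^ih$ and $Nh_Q\ge m_0$.

By Markov's inequality for derivatives, a polynomial $\pi$ of degree less than $s$ is at least half its maximum modulus on a subcube of side $ch_Q$. For large $m_0$, this yields

$$\sup_Q\pi^2\le C(Nh_Q)^{-D}\sum_{z_l\in Q}\pi(z_l)^2.\tag{6}$$

Write $x=(l,j)$ for the coordinates of $\mathbb R^{np}$. If $z_l\in Q$, then (6) gives $(P_i)_{xx}\le C(Nh_Q)^{-D}$. By W1,

$$\vartheta_i:=\|\mathcal W\|\max_x(P_i)_{xx}\le C2^{-i}.\tag{7}$$

At level zero, if $Q\ni z_l$ has a parent, then $h\le h_Q(\tau_l+2h_Q)^\gamma$. Distinguishing $h_Q\le\tau_l$ from $h_Q>\tau_l$ gives $h/h_Q\le C(\tau_l^\gamma+h^{\gamma/(1+\gamma)})$. This also holds for the unit cube. Since $h/h_Q\le1$,

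$$(P_0)_{xx}\le\frac C{nh^D}\Big(\tau_l^\gamma+h^{\frac\gamma{1+\gamma}}\Big).\tag{8}$$

Finally, $h_Q\le C2^ih\,\tau(z)^{-\gamma}$ for $z\in Q$. The piecewise Taylor approximation of $\beta$ therefore has squared error at most $C(2^ih)^{2s}\tau(z)^{-1/2}$. The function $\tau^{-1/2}$ has bounded mean, both on the cube and on the grid. Identifying $\beta$ with its grid values and setting $P_{J+1}=0$, we obtain

$$|\beta-P_i\beta|\le C\sqrt n\,(2^ih)^s,\qquad0\le i\le J+1.\tag{9}$$

**Step 2: a bound for Gaussian polynomials.** Condition on $\zeta$, and write $\|w\|_2^2=\mathbb E|w|^2$. Put $A=\mathbf X^T\mathcal W\mathbf X$ and $B=\mathbb EA$.

Let $U_{xy}=\mathcal W_{ll'}$ for $x=(l,j)$ and $y=(l',j')$. Then $U\ge0$, $\ \|U\|=p\|\mathcal W\|$, and

$$\sum_yU_{xy}^2\le\|U\|U_{xx}\le C\|\mathcal W\|.\tag{10}$$

The matrix $B$ is the entrywise product of $U$ and $\chi$. The Schur product theorem gives $\kappa^{-2}I\le B\le\kappa^2I$.

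Let $w$ be either a constant vector or an $E_i$-valued polynomial in the covariates of degree at most $q$. We claim that

$$\|P_i(A-B)w\|_2\le C(q+2)2^{-i/2}\|w\|_2,\tag{11}$$

with $q=0$ in the constant case.

Let $\partial_x=\sum_y\chi_{xy}\,\partial/\partial X_y$. Two Gaussian integrations by parts give $\mathbb E[(X_xX_y-\chi_{xy})F]=\mathbb E[\partial_x\partial_yF]$. The Hermite expansion shows that a polynomial $F$ of degree at most $m$ satisfies

$$\sum_x\|\partial_xF\|_2^2\le\kappa m\|F\|_2^2,\qquad\sum_{x,y}\|\partial_x\partial_yF\|_2^2\le\kappa^2m^2\|F\|_2^2.\tag{12}$$

Take $u=P_i(A-B)w$, of degree at most $m=q+2$. Then

$$\|u\|_2^2=\mathbb E\sum_{x,y}U_{xy}\big[(\partial_x\partial_yu_x)w_y+u_x\,\partial_x\partial_yw_y+(\partial_yu_x)(\partial_xw_y)+(\partial_xu_x)(\partial_yw_y)\big].$$

Derivatives of $E_i$-valued polynomials are $E_i$-valued, and $a_x^2\le(P_i)_{xx}|a|^2$ for $a\in E_i$. We apply these facts with (10), (12) and Cauchy–Schwarz.

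The first sum is at most

$$\Big(\sum_{x,y}\mathbb E(\partial_x\partial_yu_x)^2\Big)^{1/2}\Big(\sum_{x,y}U_{xy}^2\,\mathbb Ew_y^2\Big)^{1/2}\le Cm\sqrt{\vartheta_i}\,\|u\|_2\|w\|_2 .$$

It is the only sum present when $w$ is constant. Otherwise the second sum has the same bound, by symmetry. The third is at most

$$\Big(\sum_{x,y}U_{xy}^2\,\mathbb E(\partial_yu_x)^2\Big)^{1/2}\Big(\sum_x\|\partial_xw\|_2^2\Big)^{1/2}\le Cm\sqrt{\vartheta_i}\,\|u\|_2\|w\|_2 .$$

The fourth is at most

$$\|U\|\Big(\sum_x\mathbb E(\partial_xu_x)^2\Big)^{1/2}\Big(\sum_y\mathbb E(\partial_yw_y)^2\Big)^{1/2}\le Cm\vartheta_i\|u\|_2\|w\|_2 .$$

Now (7) proves (11).

**Step 3: the iteration.** Let $S_i=P_i(I-\kappa^{-2}A)$. For an $E_i$-valued polynomial $w$ of degree at most $q$, (11) and the bounds on $B$ give

$$\|S_iw\|_2\le(1-\kappa^{-4})\big(1+C(q+2)2^{-i/2}\big)\|w\|_2.\tag{13}$$

At level $i$, step (2) changes the error $\Delta=b-P_i\beta$ into $S_i\Delta+g_i$, where

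$$g_i=\kappa^{-2}P_i\big[A(\beta-P_i\beta)+\mathbf X^T\mathcal W\zeta\big].$$

On entering level $i$, the error is increased by $P_{i+1}\beta-P_i\beta$. The final error is therefore

$$b-P_0\beta=\sum_{i=0}^JS_0^M\cdots S_{i-1}^M\,y_i,\qquad y_i=S_i^M(P_{i+1}\beta-P_i\beta)+\sum_{j<M}S_i^jg_i .$$

Put $\Xi=\|P_0\mathbf X^T\mathcal W\zeta\|_2$. Each $y_i$ is $E_i$-valued and has degree at most $2M$. By (9), (11) and (13),

$$\|y_i\|_2\le C\big(\sqrt n\,2^{is}h^s+\Xi\big).$$

All polynomials occurring in the $i$-th summand have degree at most $2M(i+1)$. By (13) and the choice of $M$, that summand has norm at most

$$2^{-(s+1)i}\prod_{j\ge0}\big(1+C(i+1)2^{-j/2}\big)^M\|y_i\|_2\le2^{-(s+1)i}e^{C\log^2(i+2)}\|y_i\|_2 .$$

The series $\sum_i2^{-i}e^{C\log^2(i+2)}$ converges, so $\|b-P_0\beta\|_2\le C(\sqrt n\,h^s+\Xi)$. By C1,

$$\Xi^2\le\kappa\sum_{x=(l,j)}(P_0)_{xx}(\mathcal W\zeta)_l^2 .$$

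Apply (6) to the difference between $\hat\beta$ and the level-zero Taylor approximation of $\beta$. This gives

$$\int|\hat\beta-\beta|^2\le Cn^{-1}|b-P_0\beta|^2+Ch^{2s}.$$

Inserting (8) and averaging over $\zeta$ completes the proof. ∎

### A.3 Proof of Lemma 3.2

Let $k$ be the least $D$-th power of an integer with $k\ge4(1+\kappa)\Lambda r^{-D/(2s)}$. Divide the domain into $k$ equal cubes. Let $\phi_1,\dots,\phi_k$ be rescaled copies of a fixed smooth bump, with values in $[0,1]$ and maximum one, supported inside these cubes.

Take $a=c_0k^{-s/D}$ with $c_0$ small, so that $cr\le a^2\le r$. Then $\beta_1=a\sum_j\theta'_j\phi_j$ belongs to $\mathcal H^s$ whenever all $|\theta'_j|\le1$. Set the other slopes to zero and the intercept vector to $\Psi\theta$. The model becomes

$$Y=Z\theta'+\Psi\theta+\epsilon,\qquad Z_{lj}=aX_{l,1}\phi_j(z_l).$$

Give all parameters independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The van Trees inequality [9] states that, in a Gaussian linear model with design $F$ and this prior, the Bayes error matrix of any estimator is at least $(\pi^2I+F^T\Sigma^{-1}F)^{-1}$.

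Apply it conditionally on the covariates, with $F=(Z,\Psi)$. Taking the Schur complement, the block for $\theta'$ is at least

$$\pi^{-2}(I+Z^T\Sigma_\Psi^{-1}Z)^{-1},\qquad\Sigma_\Psi=\Sigma+\Psi\Psi^T .$$

Put $G=(\Sigma_\Psi+rI)^{-1}$. Split $Z^T\Sigma_\Psi^{-1}Z=F_1+F_2$ according to whether the eigenvalues of $\Sigma_\Psi$ are at most $r$ or exceed $r$. Then $\operatorname{rank}F_1\le2r\operatorname{tr}G$ and $F_2\le2Z^TGZ$. The Schur product theorem gives $\mathbb E\operatorname{tr}F_2\le2\kappa r\operatorname{tr}G$.

Sum the inequality $(I+F_1+F_2)^{-1}\ge I-F_1-F_2$ over an orthonormal basis of $\ker F_1$. By (3),

$$\mathbb E\operatorname{tr}(I+F_1+F_2)^{-1}\ge k-2(1+\kappa)r\operatorname{tr}G\ge k/2 .$$

The $\phi_j$ are orthogonal, with squared norm $c/k$. Projecting any estimator of $\beta_1$ onto their span shows that its Bayes risk is at least $ca^2\ge c'r$. ∎

### A.4 Proof of Lemma 3.3

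We construct a matrix $\mathcal W^0$ on the time indices $1,\dots,N$ and take $\mathcal W=\mathcal W^0\otimes I$.

Put $\omega=e^{2\pi\mathrm i/L}$, $\ \nu=\lceil s\rceil+1$, $\ q=\nu(L-1)$ and $N'=N-q$. Define $(\mathsf Dy)_t=\sum_{j=0}^{L-1}\omega^jy_{t+j}$. This operator annihilates constants, so $\mathsf D^\nu$ annihilates polynomials of degree less than $\nu$. Also,

$$(\mathsf D^\nu y)_t=\sum_{j=0}^qc_j\omega^jy_{t+j},$$

where the $c_j$ are positive integers.

For $1\le a\le N'$, let

$$m_a=\tfrac12\min(T,\,a,\,N'+1-a),\qquad w_a(t)=(1-|t-a|/m_a)_+ .$$

The support of $w_a$ in $\mathbb Z$ lies in $\{1,\dots,N'\}$. Define

$$F_a(y)=\sum_t\omega^tw_a(t)(\mathsf D^\nu y)_t=\sum_t\psi_a(t)y_t,\qquad\psi_a(t)=\omega^t\sum_jc_jw_a(t-j),$$

and set $\mathcal W^0=\operatorname{Re}\sum_am_a^{-1}\psi_a\psi_a^*\ge0$.

*Size of $\mathcal W^0$.* Put $T_t=\min(T,t,N+1-t)$. The map $a\mapsto m_a$ is $\frac12$-Lipschitz. Moreover, $m_{t'}\asymp T_t$ whenever $1\le t'\le N'$ and $0\le t-t'\le q$. Thus $\psi_a(t)\ne0$ implies $m_a\asymp T_t$ and $|a-t|\le CT_t$. Since $|\psi_a|\le C$,

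$$\sum_am_a^{-1}|\psi_a(t)|\le C.\tag{14}$$

It follows that $\mathcal W^0$ has bounded entries and bandwidth at most $CT$. Hence $\|\mathcal W^0\|\le CT$.

For the lower bound on the diagonal, fix $t$ and choose $t'$ as above. There are at least $m_{t'}/4$ indices $a$ with $|a-t'|\le m_{t'}/4$. Each satisfies $|\psi_a(t)|\ge w_a(t')\ge1/2$ and $m_a\le2m_{t'}$. Therefore $\mathcal W^0_{tt}\ge c$.

*Size of $F_a(\zeta)$.* Fix a location. Taylor's formula gives $|\mathsf D^\nu\beta_0|\le CN^{-s}$, so $|F_a(\beta_0)|^2\le CN^{-2s}m_a^2$. The measurement error contributes variance at most $C\eta^2m_a$.

The transfer function of $F_a$ is $\hat w_a(\lambda+2\pi/L)\,\varphi(\lambda)^\nu$, where $\varphi(\lambda)=\sum_{j<L}\omega^je^{\mathrm ij\lambda}$. We have $|\varphi(\lambda)|\le C|\lambda|$ and $\nu\ge2$. By (4), for $|\lambda|\le\pi$,

$$|\varphi(\lambda)|^{2\nu}f(\lambda)\le C\sin^2(L\lambda/2)\le CL^2\sin^2\big((\lambda+2\pi/L)/2\big).$$

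By Parseval's identity, the cell noise contributes variance at most

$$C\sigma^2\sum_t\big(w_a(t+1)-w_a(t)\big)^2\le C\sigma^2/m_a .$$

Finally, $(\mathcal W^0\zeta)_t=\operatorname{Re}\sum_am_a^{-1}\overline{\psi_a(t)}F_a(\zeta)$. Minkowski's inequality and (14) give

$$\mathbb E(\mathcal W^0\zeta)_t^2\le C(\sigma^2/T_t+\eta^2T+N^{-2s}T^2).$$

For a site $l$ with time index $t$, we have $1/T_t\le1/T+1/(N\tau_l)$. This proves the lemma. ∎

### A.5 Proof of Proposition 4.1

Fix $z$, and let $k_l$ be the kernel weights normalized to sum to one. By K1, $k_l\le C/(nh^D)$ for all $l$, and $k_l\ge c/(nh^D)$ when $|z_l-z|\le h$. With bars denoting weighted means,

$$\tilde\beta(z)=\Gamma^{-1}\sum_lk_l(X_l-\bar X)Y_l,\qquad\Gamma=\sum_lk_l(X_l-\bar X)(X_l-\bar X)^T .$$

By C1, the entries of $\bar X$ and of $\sum k_lX_lX_l^T$ have variance at most $C/(nh^D)$. For large $m_1$, the event

$$\Omega=\{(2\kappa)^{-1}I\le\Gamma\le2\kappa I\}$$

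therefore has probability at least $0.9$. The noise is centered and independent of the covariates, so the risk is the sum of a noise part and a noiseless part.

*Noise part.* The error due to the noise is $\Gamma^{-1}\sum_lk_l(\epsilon_l-\bar\epsilon)X_l$. Given $\epsilon$, the first coordinate of the sum is Gaussian, with variance at least $\kappa^{-1}\sum k_l^2(\epsilon_l-\bar\epsilon)^2$. Its modulus exceeds half its standard deviation with probability above $0.6$. Intersecting with $\Omega$ bounds the noise part below by $c\,\mathbb E\sum k_l^2(\epsilon_l-\bar\epsilon)^2$.

Within distance $h$ of $z$ there are at least $cnh^D$ disjoint pairs $l,l'$ of neighbors in time. The correlation of their cell noises is a fixed number less than one. Hence

$$\mathbb E\big[(\epsilon_l-\bar\epsilon)^2+(\epsilon_{l'}-\bar\epsilon)^2\big]\ge\tfrac12\mathbb E(\epsilon_l-\epsilon_{l'})^2\ge c\sigma^2 .$$

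The noise part is thus at least $c\sigma^2/(nh^D)$.

*Noiseless part.* Use the bumps of Appendix A.3 on cubes of side $1/\lceil1/(\delta h)\rceil$, where $\delta$ is a small constant. Let $\beta_1=a\sum_j\pm\phi_j$, with independent random signs and $a=c_0(\delta h)^s$. Set all other coefficients to zero.

The error is linear in the signs. Its mean square is therefore at least the mean square of the coefficient of any one sign. Up to sign, the $j$-th coefficient is

$$a\Big(\phi_j(z)(1,0,\dots,0)^T-\Gamma^{-1}\sum_lk_l(X_l-\bar X)X_{l,1}\phi_j(z_l)\Big).$$

The inner sum has expected norm at most $C\sum_lk_l\phi_j(z_l)\le C(\delta+1/m_1)^D$. Choose $\delta$ small and $m_1$ large. By Markov's inequality and the bound on $\Omega$, wherever $\phi_j(z)\ge1/2$ this coefficient has norm at least $a/4$ with probability at least $1/2$.

Such points occupy a fixed fraction of the domain. So some choice of signs makes the noiseless part at least $ch^{2s}$. This proves the first inequality, and minimizing over $h\ge1/N$ gives the second. ∎
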